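# THE EXACT PRICE OF BOUNDED REWARD SHAPING FOR ENTROPY-REGULARIZED AGENTS: MATCHING WORST-CASE BOUNDS IN FINITE MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the shaping reward of an entropy-regularized agent must be bounded, two questions arise: (1) How close to optimal can the agent be brought? (2) How much of this can be obtained from an explanation of its mistakes? We study both for the constrained bi-level problem of Liu & Zhu (2025). We consider finite discounted Markov decision processes with $A$ actions and true rewards in $[0,1]$, and the lower level is solved exactly.

For shaping rewards $u(s,a)\in[0,B]$, we determine the worst-case per-step loss of the best shaping for every $B>0$. The loss is $1$ up to $B=\log A$, then follows a hyperbola over a window of width less than one, and afterwards equals $(A-1)e^{-B}$. Given the model, a fixed-point iteration attains this guarantee at every horizon, and an explicit family of chains matches it in the limit. Constraining a fixed number of state-action pairs does not change the answer.

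For an agent that is soft-optimal for a small multiple of the true reward, we also show that affine shaping with the two-level explanation of Liu & Zhu has worst-case loss exactly $\min\{1,(\log A)/B\}$. This is the guarantee of simply rescaling the reward.

## 1 INTRODUCTION

A reinforcement learning (RL) agent that maximizes reward plus entropy is generally not optimal for the reward alone. A designer can respond in two ways: (1) train the agent on a different reward, and (2) constrain the agent away from selected state-action pairs. The UTILITY framework (Liu & Zhu, 2025) combines both in one bi-level problem. Its shaping reward is built from a reward recovered by inverse RL, and its constraint targets the agent's "misleading" state-action pairs.

Liu & Zhu state two guarantees. Their Theorem 3 gives convergence to stationarity for a bounded shaping reward. Their Theorem 4 asserts global optimality for a linear shaping reward, and its argument lets that reward grow without bound. This leaves open what a bounded shaping reward can achieve. The bound is essential to the question, since multiplying the reward by a large constant amounts to switching off the entropy term.

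**Contribution statement.** We work with finite Markov decision processes (MDPs) with $A$ actions, true rewards in $[0,1]$, and shaping rewards in $[0,B]$. There are three contributions.

First, we give an algorithm that computes, from the model, a bounded shaping reward whose per-step loss is at most an explicit function $\Lambda_A(B)$. This function equals $(A-1)e^{-B}$ whenever $B\ge 1+\log A$. It does not depend on the horizon, the number of states, or any action gap.

Second, we show that $\Lambda_A(B)$ cannot be lowered for any $A$ or $B$. There are MDPs whose optimal per-step reward approaches $\Lambda_A(B)$, while every bounded shaping collects almost nothing. We also determine the worst-case value of the constraint. A fixed number of constrained pairs is worth nothing, and $j\le A-2$ constrained actions per state replace $A$ by $A-j$.

Third, we show that two ingredients of UTILITY can fall far short of this limit. For an agent that is soft-optimal for a small multiple of the true reward, affine explanation-based shaping needs range $(\log A)/\varepsilon$ to guarantee a small loss $\varepsilon$, whereas the best shaping needs $\log((A-1)/\varepsilon)$. In addition, the upper level can have local maxima with loss close to $1$, even with a tabular shaping reward.

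**Illustrative example.** An agent climbs a ladder to a ledge, where it is paid until it is sent back to the bottom. On the ladder, one action climbs and the others descend. On the ledge, one action is safe and the others are fatal. If the designer pays little for climbing, entropy pulls the agent down. If the designer pays a lot, the agent prefers to descend and be paid for climbing again. For suitable proportions, no assignment of bounded rewards avoids both failures. Table 1 shows the resulting losses.

Table 1: Worst-case per-step loss with $A=4$ actions.

| | $B=1$ | $B=1.5$ | $B=3$ | $B=6$ |
|---|---|---|---|---|
| Explanation-based designs (Theorem 4) | 1 | 0.924 | 0.462 | 0.231 |
| Best bounded shaping (Theorem 1) | 1 | 0.787 | 0.149 | 0.007 |
| Best bounded shaping, one-state MDPs only | 0.525 | 0.401 | 0.130 | 0.007 |

## 2 RELATED WORKS

**Reward design.** Sorg et al. (2010) design rewards to offset an agent's limitations, and Hu et al. (2020) learn shaping rewards by bi-level optimization. Ben-Porat et al. (2024) and Wu et al. (2024) study reward design against a self-interested agent in an MDP.

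The closest work is Wang et al. (2026). They choose a reward in $[0,B]$ for a KL-regularized agent that selects one complete response, and prove that a threshold reward is optimal. With a uniform reference policy, the worst-case loss of this one-step problem is $(A-1)/(A-1+e^B)$. We determine the worst case for sequential problems. It is larger, and it has a phase of total failure that the one-step problem lacks.

**Error of entropy regularization.** The standard bound (Geist et al., 2019) gives per-step loss $(\log A)/B$ when the true reward is multiplied by $B$. Müller & Cayci (2024) prove exponential decay with an instance-dependent exponent. That exponent can be arbitrarily small, so the worst case for rescaling remains polynomial. By redesigning the reward, we obtain exponent one uniformly over MDPs, with the exact constant.

**Techniques.** We use the convex formulation of regularized MDPs (Neu et al., 2017), potential-based shaping (Ng et al., 1999), and the fact that a soft-optimal policy determines its reward up to a potential (Cao et al., 2021). The ladder resembles RiverSwim (Strehl & Littman, 2008), although our obstruction persists under exact planning. Section 5 uses the known tendency of entropy to draw an agent away from paths that require precision (Zhang et al., 2025).

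## 3 PROBLEM FORMULATION

An MDP $(\mathcal S,\mathcal A,\gamma,P_0,P,r)$ has finitely many states, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, discount $\gamma\in(0,1)$, and true reward $r(s,a)\in[0,1]$. Policies are stationary. For a function $u(s,a)$, let
$$J_u(\pi)=E^\pi\Big[\sum_t\gamma^tu(s_t,a_t)\Big],\qquad H(\pi)=E^\pi\Big[-\sum_t\gamma^t\log\pi(a_t|s_t)\Big].$$
The *per-step return* is $R(\pi)=(1-\gamma)J_r(\pi)$. Its maximum is $R^*$, and the *loss* of $\pi$ is $R^*-R(\pi)\in[0,1]$.

A *design* consists of a shaping reward $u:\mathcal S\times\mathcal A\to[0,B]$, a cost $c\ge0$, and a budget $b\ge0$ that some policy meets. A pair $(s,a)$ is *costly* if $c(s,a)>0$. A *response* to the design is any solution of
$$\max_\pi\ J_u(\pi)+H(\pi)\quad\text{s.t.}\quad J_c(\pi)\le b.\tag{1}$$
This is the lower level of UTILITY. Adding a constant to $u$ does not affect (1), so the assumption $|r_\theta|\le C_1$ of Liu & Zhu corresponds to $B=2C_1$.

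**Definition 1.** *The worst-case loss of a class of designs is the supremum, over MDPs, of the infimum, over designs in the class, of the loss of the response.*

The designer therefore knows the MDP. All our bounds hold for every response, so tie-breaking plays no role.

For real $M\ge2$, let $\omega=\omega_M$ be the unique root in $(0,1)$ of $\omega e^{1-\omega}=1-1/M$. For example, $\omega_2\approx0.232$ and $\omega_4\approx0.420$. Define
$$\Lambda_M(B)=\begin{cases}1,& B\le\log M,\\[2pt] \dfrac{\omega}{\omega+B-\log M},&\log M<B<\log M+1-\omega,\\[8pt] (M-1)e^{-B},& B\ge\log M+1-\omega.\end{cases}$$

**Theorem 1** (exact worst-case loss)**.** *Let $B>0$.*

*(i) For $0\le j\le A-2$, designs with at most $j$ costly actions per state have worst-case loss $\Lambda_{A-j}(B)$.*

*(ii) For every fixed $K\ge0$, designs with at most $K$ costly pairs in total have worst-case loss $\Lambda_A(B)$.*

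*(iii) Drop the constraint and replace $H(\pi)$ by $-E^\pi[\sum_t\gamma^t\mathrm{KL}(\pi(\cdot|s_t)\|\pi_{\rm ref}(\cdot|s_t))]$. Fix a real $M\ge2$. Over all finite MDPs, with any number of actions, and all reference policies with $\pi_{\rm ref}(a|s)\ge1/M$ everywhere, the worst-case loss is $\Lambda_M(B)$.*

Part (ii) covers UTILITY with its top-$K$ constraint and any bounded shaping reward, whatever the explanation, parameterization, or optimizer. In particular, a guarantee of global optimality is impossible under boundedness.

## 4 THEORETICAL FRAMEWORK

The proof of Theorem 1 has three steps. (i) We absorb the constraint into the reward. (ii) We construct a shaping reward that meets the bound. (iii) We construct MDPs on which no shaping reward does better. Full proofs are in Appendix B.

### 4.1 PROBLEM TRANSFORMATION

Write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. Let $w(s,a)\in[-\infty,\infty)$ be finite for at least one action per state. The soft Bellman operator $V\mapsto\log\sum_a\exp(w+\gamma PV)$ is a $\gamma$-contraction in the sup norm (Haarnoja et al., 2017). Its fixed point $V_w$ defines the *soft policy* $\pi_w$ by
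$$\log\pi_w(a|s)=w(s,a)+\gamma PV_w(s,a)-V_w(s).\tag{2}$$
The *occupancy* of a policy is $\mu^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s,a_t=a)$. It determines $R(\pi)$.

**Lemma 1.** *Let $u$ be any real reward, and suppose that every state has an action of zero cost. Every solution of (1) has the occupancy of $\pi_w$ for some $w\le u$ that equals $u$ on all pairs of zero cost. If $b=0$, one can take $w=-\infty$ on the costly pairs.*

### 4.2 THE PROPOSED ALGORITHM

Paying $B$ for one optimal action per state and $0$ otherwise does not work. That reward has a constant soft value, so the agent errs with a fixed probability at every step. If errors are fatal, the loss can tend to $1$ as $\gamma\to1$. We instead design the soft value function first, and then pay just enough to produce it.

To treat all parts of Theorem 1 together, we use weights $\nu(s,a)\in\{0\}\cup[1,\infty)$ with $\sum_a\nu(s,a)=M$. The agent's policy is $\pi_{u+\log\nu}$, and the available actions are $\mathcal A_s=\{a:\nu(s,a)>0\}$. The unconstrained entropy-regularized agent has $\nu\equiv1$ and $M=A$.

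For $B>\log M$, put $\alpha=\min\{1,\,B-\log M+\omega\}$ and $k=B-\alpha$, and define
$$(\mathcal TV)(s)=\max\Big\{\log\sum_a\nu(s,a)e^{\gamma PV(s,a)},\ \ k+\max_{a\in\mathcal A_s}\big[\alpha r(s,a)+\gamma PV(s,a)\big]\Big\}.\tag{3}$$
The first term is the value that the agent obtains with no payment at $s$. The second is an ordinary Bellman backup for the reward $k+\alpha r$.

**Algorithm 1** Bounded shaping by value design

1. Compute $V=\mathcal T^N0$.
2. At each state $s$, choose $a_s\in\arg\max_{a\in\mathcal A_s}[\alpha r(s,a)+\gamma PV(s,a)]$.
3. Set $u(s,a)=0$ for $a\ne a_s$. Let $u(s,a_s)$ be the unique nonnegative solution of
$$\log\sum_a\nu(s,a)e^{u(s,a)+\gamma PV(s,a)}=(\mathcal TV)(s).$$

**Theorem 2** (upper bound)**.** *Let $B>\log M$. The output of Algorithm 1 takes values in $[0,B]$. For every policy $\pi$ supported on the sets $\mathcal A_s$,*
$$R(\pi)-R(\pi_{u+\log\nu})\le\Lambda_M(B)+2B\gamma^N\Big(\frac1\alpha+\frac1{(1-\gamma)^2}\Big).$$
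*The last term disappears if $V$ is taken to be the fixed point of $\mathcal T$.*

Thus a single loop converges linearly to the guarantee of Theorem 1, and it pays for at most one action per state.

### 4.3 THE MATCHING LOWER BOUND

Call $w$ *$(M,B)$-limited* if, at every state,
$$w(s,1)\le B,\qquad\sum_{a\ne1}e^{w(s,a)}\ge M-1,\qquad\sum_ae^{w(s,a)}\ge M.\tag{4}$$
If a design leaves $M\ge2$ actions per state free of cost, the reward $w$ of Lemma 1 satisfies (4).

**Definition 2** (ladder)**.** *Fix an integer $n\ge1$ and reals $p\in(0,1)$ and $\kappa\ge1$. Put $L=\kappa n/(1-p)$ and $\gamma=n^2/(n^2+1)$. The states are $0,\dots,n$, a ledge $n+1$, and an absorbing pit $\dagger$. The initial state is $0$.*

- *At $i\le n$, action $1$ moves to $i+1$ with probability $p$. Every other action moves to $\max\{i-1,0\}$ with probability $1-p$. With the remaining probability, the state is unchanged.*
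- *At the ledge, action $1$ moves to $0$ with probability $1/L$ and otherwise stays. Every other action moves to $\dagger$.*
- *The true reward is $1$ at $(n+1,1)$ and $0$ elsewhere.*

**Theorem 3** (lower bound)**.** *Fix $M\ge2$, $B>0$, $\kappa\ge1$, and $0<p<\min\{1,p_\kappa\}$, where*
$$p_\kappa=(1-1/M)\,e^{-\kappa(B-\log M)}.$$
*The ladders satisfy $\liminf_{n\to\infty}R^*\ge\kappa p/(\kappa p+1-p)$. For all sufficiently large $n$, every $(M,B)$-limited reward $w$ has $R(\pi_w)<1/n$.*

The proof bounds the probability of choosing a descending action in two ways. If the agent reaches the ledge often, the geometric mean of this probability along the ladder is at most $p+o(1)$. If the agent also survives on the ledge, the soft value cannot rise much along the ladder, and the same mean is at least $p_\kappa-o(1)$. Optimizing over $\kappa$ produces the three branches of $\Lambda_M$.

## 5 LIMITS OF THE TWO-LEVEL EXPLANATION AND OF LOCAL SEARCH

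**The two-level explanation.** Fix $0\le\beta<\log A$, and let the agent to be explained be $\pi_{\rm ag}=\pi_{\beta r}$. This is a fully converged entropy-regularized agent with inverse temperature $\beta$. Following Liu & Zhu, call $(s,a)$ *misleading* if $Q_r^{\pi_{\rm ag}}(s,a)<\max_{a'}Q_r^{\pi_{\rm ag}}(s,a')$, where $Q_r^{\pi_{\rm ag}}$ is the unregularized Q-function.

A design is *explanation-based* if all its costly pairs are misleading and $u(s,a)=f(r(s,a),\,r(s,a)-\hat r(s,a))$, where either

- (a) $\hat r=\beta r$ and $f$ is arbitrary, or
- (b) $\hat r$ is any reward with $\pi_{\hat r}=\pi_{\rm ag}$ and $f$ is affine.

In case (a), inverse RL recovers the agent's actual reward. Case (b) allows every reward that reproduces the agent exactly. The number of costly pairs is unrestricted.

**Theorem 4.** *For every $B>0$ and $0\le\beta<\log A$, explanation-based designs have worst-case loss $\min\{1,(\log A)/B\}$. Six states suffice for the lower bound.*

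The upper bound is attained by $u=Br$ with no constraint, so here the explanation adds nothing in the worst case. The theorem does not cover an arbitrary $f$ combined with an arbitrary $\hat r$. If $\hat r$ separates all pairs, then $f$ can express every shaping reward, and Theorem 1 is the relevant limit.

**Local search.** Even when every bounded reward can be expressed, local optimality gives no guarantee.

**Theorem 5.** *For every $A\ge2$, $B>0$, and $\varepsilon\in(0,1/2)$, there is a five-state MDP with $R^*\ge1-\varepsilon$ on which $u\mapsto R(\pi_u)$ has a local maximum over $[0,B]^{\mathcal S\times\mathcal A}$ of value at most $\varepsilon$.*

On the same MDP, Theorem 1 provides a reward with return at least $1-\varepsilon-\Lambda_A(B)$.

## 6 CONCLUSION

We determined the exact worst-case loss of bounded reward shaping in the constrained bi-level problem of UTILITY, with an algorithm and an example that meet at every reward range. The results concern finite MDPs, shaping rewards that depend on the current state and action, and an exactly solved lower level. They do not address whether shaping speeds up learning. Algorithm 1 needs the model and need not find the best design for each individual MDP. The lower bounds take $\gamma\to1$, and the exact value at a fixed discount remains open.

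## A NOTIONS AND NOTATIONS

Write $\delta=(1-\gamma)/\gamma$ and $\mu(s)=\sum_a\mu(s,a)$. We use four elementary facts.

**Telescoping.** For every policy $\pi$ and every function $V$,
$$\sum_{s,a}\mu^\pi(s,a)\big[V(s)-\gamma PV(s,a)\big]=(1-\gamma)E_{P_0}V.\tag{5}$$

**Flow across a cut.** For $U\subseteq\mathcal S$, let $\mathrm{in}(U)=\sum_{s\notin U,a}\mu^\pi(s,a)P(U|s,a)$ and $\mathrm{out}(U)=\mathrm{in}(\mathcal S\setminus U)$. If $P_0(U)=0$, then (5) applied to the indicator of $U$ gives
$$\mathrm{in}(U)-\mathrm{out}(U)=\delta\,\mu^\pi(U)\in[0,\delta].\tag{6}$$

**Survival on a ledge.** Suppose that at a state $\star$ every action other than $1$ leads to an absorbing state $\dagger$ with $P_0(\dagger)=0$. Let $\rho=\mu^\pi(\star,1)>0$. Applying (6) to $\{\dagger\}$ gives $\mu^\pi(\star)-\rho\le\delta$. Hence
$$-\log\pi(1|\star)=\log\big(\mu^\pi(\star)/\rho\big)\le\delta/\rho.\tag{7}$$

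**A floor on the soft value.** If $\sum_ae^{w(s,a)}\ge M$ at all states, the soft Bellman equation gives $\min V_w\ge\log M+\gamma\min V_w$. Hence
$$(1-\gamma)V_w(s)\ge\log M\quad\text{for all }s.\tag{8}$$

## B PROOF

### B.1 PROOF OF LEMMA 1

Let $\pi$ have zero occupancy wherever $w=-\infty$. Equations (2) and (5) give
$$J_w(\pi)+H(\pi)=E_{P_0}V_w-\frac1{1-\gamma}\sum_s\mu^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_w(\cdot|s)\big).$$
A maximizer of the left side therefore agrees with $\pi_w$ at every state that it visits, so it has the same occupancy as $\pi_w$.

If $b=0$, the feasible policies are exactly those with zero occupancy on costly pairs. Take $w=-\infty$ on those pairs and $w=u$ elsewhere.

Now let $b>0$. The occupancies form a polytope, on which $J_u$ and $J_c$ are linear and $H$ is concave (Neu et al., 2017). A policy of zero cost is strictly feasible. By Slater's condition (Boyd & Vandenberghe, 2004), there is $\lambda\ge0$ such that every solution of (1) maximizes $J_{u-\lambda c}+H$ over all policies. Take $w=u-\lambda c$. $\square$

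### B.2 PROOF OF THEOREM 2

**Step 1: the constants.** Let $h=(M-1)e^{-k-1}$ and $t=\log M-k$. The choice of $\alpha$ gives $t\le\omega$, and the definition of $\omega$ gives $h=\omega e^{t-\omega}$. Since $t-\omega\le0$ and $\omega<1$,
$$h\ge\omega+\omega(t-\omega)\ge t.$$
Thus $\log M\le k+h$. If $\alpha=1$, then $h=(M-1)e^{-B}$. Otherwise $t=\omega$ and $h=\omega$. In both cases $h/\alpha=\Lambda_M(B)$.

**Step 2: one state.** Fix any function $V$ and a state $s$, and suppress $s$ in the notation. Put $z_a=\mathcal TV(s)-\gamma PV(s,a)$. The equation in Algorithm 1 has a unique nonnegative solution because $\mathcal TV(s)$ is at least the first term of (3). It says that $\sigma(a)=\nu_ae^{u_a-z_a}$ is a probability distribution. The second term of (3) gives
$$z_a\ge k+\alpha r_a\quad\text{for all }a\in\mathcal A_s.\tag{9}$$
We claim that $u_{a_s}\le B$ and
$$\sum_a\sigma(a)(z_a-k-\alpha r_a)\le h.\tag{10}$$

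Suppose that the first term attains the maximum in (3). Then $u=0$ at $s$, and Jensen's inequality gives
$$\sum_a\sigma(a)z_a\le\log\sum_a\sigma(a)e^{z_a}=\log M\le k+h.$$
This implies (10) because $r\ge0$.

Otherwise $z_{a_s}=k+\alpha r_{a_s}\le B$. Since $\sigma(a_s)\le1$ and $\nu_{a_s}\ge1$, we get $u_{a_s}\le z_{a_s}\le B$. The action $a_s$ contributes zero to (10). Since $xe^{-x}\le1/e$, the other actions contribute at most
$$\sum_{a\ne a_s}\nu_ae^{-z_a}(z_a-k)\le(M-1)e^{-k-1}=h.$$
This proves the claim.

**Step 3: averaging.** Let $\eta=\|\mathcal TV-V\|_\infty$ and $\Gamma=(1-\gamma)E_{P_0}V$. By (5), the mean of $z$ under any occupancy lies within $\eta$ of $\Gamma$. Average (9) under $\mu^\pi$ and (10) under $\mu^\sigma$:
$$\Gamma+\eta\ge k+\alpha R(\pi),\qquad\Gamma-\eta\le k+\alpha R(\sigma)+h.$$
Therefore $R(\pi)-R(\sigma)\le\Lambda_M(B)+2\eta/\alpha$.

**Step 4: the agent's policy.** Let $w=u+\log\nu$. The soft Bellman operator of $w$ maps $V$ to $\mathcal TV$, so $\|V_w-V\|_\infty\le\eta/(1-\gamma)$. The policies $\pi_w$ and $\sigma$ are the softmaxes of $w+\gamma PV_w$ and $w+\gamma PV$. Hence $\pi_w\ge e^{-\tau}\sigma$ with $\tau=2\eta/(1-\gamma)$, and their total variation distance is at most $\tau$ at every state. Coupling their trajectories gives
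$$|R(\pi_w)-R(\sigma)|\le(1-\gamma)\sum_{i\ge0}\gamma^i(i+1)\tau=\frac{2\eta}{(1-\gamma)^2}.$$

Both terms of (3) are $\gamma$-Lipschitz in $V$, so $\mathcal T$ is a contraction. Since $0\le\mathcal T0\le B$, the choice $V=\mathcal T^N0$ has $\eta\le B\gamma^N$. The fixed point has $\eta=0$. $\square$

### B.3 PROOF OF THEOREM 3

Here $\delta=n^{-2}$. For a policy $\pi$ with occupancy $\mu$, let $\rho=\mu(n+1,1)=R(\pi)$. For $0\le i\le n$, put
$$m_i=1-\pi(1|i),\qquad F_i=p\,\mu(i)(1-m_i),\qquad G_i=(1-p)\,\mu(i)\,m_i,$$
and let $G_{n+1}=0$. Applying (6) to $\{i+1,\dots,n+1,\dagger\}$ gives
$$0\le F_i-G_{i+1}-\rho/L\le n^{-2}\qquad(0\le i\le n).\tag{11}$$

**Step 1: the optimal return.** Consider the policy that always takes action $1$. It never enters the pit, and (11) gives $p\,\mu(i)\le\rho/L+n^{-2}$. Summing over states,
$$1\le\rho+\frac{n+1}{p}\Big(\frac\rho L+\frac1{n^2}\Big).$$
Since $(n+1)/L\to(1-p)/\kappa$, we obtain $\liminf R^*\ge\kappa p/(\kappa p+1-p)$.

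For the second assertion, let $w$ be $(M,B)$-limited and let $\pi=\pi_w$. Suppose that $\rho\ge1/n$. By (11),
$$1-m_i\ge F_i\ge\frac1{nL}\qquad(0\le i\le n).\tag{12}$$
Also $m_i>0$ by (4). Define
$$\bar m=\Big(\prod_{i=1}^nm_i\Big)^{1/n},\qquad D=\frac{B+\log(nL)}p.$$

**Step 2: an upper bound on $\bar m$.** By (11), $G_i\le F_{i-1}$. Hence
$$\prod_{i=1}^n\frac{(1-p)m_i}{p(1-m_i)}=\prod_{i=1}^n\frac{G_i}{F_i}\le\frac{F_0}{F_n}\le nL.$$
The function $x\mapsto x-\log(1-e^x)$ is convex on $x<0$. Jensen's inequality at the points $\log m_i$ gives
$$\frac{(1-p)\bar m}{p(1-\bar m)}\le(nL)^{1/n}.$$
If $\bar m\ge p$, the left side is at least $\bar m/p$. So in all cases
$$\log\bar m\le\log p+D/n.\tag{13}$$

**Step 3: increments of the soft value.** Put $g_i=(1-\gamma)V_w(i)$, $g=g_{n+1}$, and $d_i=\gamma[V_w(i)-V_w(i-1)]$. By (8), every $g_i\ge\log M>0$. For $1\le i\le n+1$, equation (2) at $(i-1,1)$ reads
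$$\log(1-m_{i-1})=w(i-1,1)-g_{i-1}+p\,d_i.$$
With (4) and (12), this gives $d_i\ge-D$. Since $g_i-g_{i-1}=d_i/n^2$, it follows that
$$g_i\le g+D/n\qquad(1\le i\le n).\tag{14}$$
At the ledge, equation (2) reads
$$\log\pi(1|n+1)=w(n+1,1)-g-\frac1L\sum_{i=1}^{n+1}d_i.$$
By (7), the left side is at least $-1/n$. Using $d_{n+1}\ge-D$, we get
$$\sum_{i=1}^nd_i\le L\,(B-g+1/n)+D.\tag{15}$$

**Step 4: a lower bound on $\bar m$.** For $1\le i\le n$, exponentiate (2) and sum over the actions $a\ne1$. By (4),
$$\log m_i\ge\log(M-1)-g_i-(1-p)d_i.$$
Average over $i$ and use (14), (15), and $(1-p)L/n=\kappa$:
$$\log\bar m\ge\log(M-1)+(\kappa-1)g-\kappa B-\frac{2D+\kappa}n\ \ge\ \log p_\kappa-\frac{2D+\kappa}n.$$
The last inequality uses $\kappa\ge1$ and $g\ge\log M$.

Together with (13), this yields $n\log(p_\kappa/p)\le3D+\kappa$. The left side grows linearly in $n$. The right side is $O(\log n)$ and does not depend on $w$. This is a contradiction for all sufficiently large $n$. $\square$

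### B.4 PROOF OF THEOREM 1

**Upper bounds.** The loss never exceeds $1$, so assume $B>\log M$ and use Theorem 2 at the fixed point.

For (i), let $M=A-j$ and fix a deterministic optimal policy. At each state, make $j$ of the actions that it does not use costly, and set $b=0$. Let $\nu$ be the indicator of the remaining actions. By Lemma 1, every response has the occupancy of $\pi_{u+\log\nu}$, so its loss is at most $\Lambda_M(B)$. The case $j=0$ also gives (ii).

For (iii), let $\nu=M\pi_{\rm ref}\ge1$. The agent's objective differs from $J_{u+\log\nu}+H$ by a constant, so Lemma 1 with $c=0$ and Theorem 2 apply again.

**Lower bounds.** We first check that $\kappa p/(\kappa p+1-p)$ in Theorem 3 can be brought arbitrarily close to $\Lambda_M(B)$.

- If $B\le\log M$, then $p_\kappa\ge1/2$ for all $\kappa$. Take $p=1/4$ and let $\kappa\to\infty$.
- If $\log M<B<\log M+1-\omega$, take $\kappa=(1-\omega)/(B-\log M)>1$. Then $p_\kappa=\omega$, and letting $p\uparrow\omega$ gives $\omega/(\omega+B-\log M)$.
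- If $B\ge\log M+1-\omega$, take $\kappa=1$ and let $p\uparrow(M-1)e^{-B}$.

So for every $\varepsilon>0$ there is a ladder with $R^*\ge\Lambda_M(B)-\varepsilon$ on which every $(M,B)$-limited reward has return below $\varepsilon$.

For (i), Lemma 1 turns every design into an $(A-j,B)$-limited reward.

For (iii), use two actions and $\pi_{\rm ref}(\cdot|s)=(1/M,\,1-1/M)$. Then $u+\log(M\pi_{\rm ref})$ is $(M,B)$-limited.

For (ii), let $M=A$ and take $Z\ge\max\{1,K/\varepsilon\}$ disjoint copies of the ladder. Start at the bottom of a uniformly random copy, so that $R^*$ is unchanged. Changing the policy in a copy without costly pairs affects neither the cost nor the other copies. A response therefore maximizes $J_u+H$ in each such copy, and its return there is below $\varepsilon$. At most $K$ copies contain a costly pair, so the overall return is at most $\varepsilon+K/Z\le2\varepsilon$.

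Letting $\varepsilon\to0$ completes all three parts. $\square$

### B.5 PROOF OF THEOREM 4 AND THEOREM 5

Both proofs use a *fork MDP*.

- At the initial state $s_0$, all actions lead to $s_1$. Action $1$ pays $1$ and the others pay $0$.
- At $s_1$, all actions pay $0$. Action $1$ leads to a ledge $\star$. The others lead to a state drawn from a distribution $\phi$ on a closed set of states, called the field.
- At $\star$, action $1$ pays $1$ and stays. The others pay $0$ and lead to an absorbing state $\dagger$ of zero reward.

Thus $R^*\ge\gamma^2$. For a reward $w$, let $g_F=(1-\gamma)E_\phi V_w$ and $g_\star=(1-\gamma)V_w(\star)$. If $w(s_1,2)$ is finite, (2) gives
$$\pi_w(1|s_1)\le\frac{\pi_w(1|s_1)}{\pi_w(2|s_1)}=\exp\Big(w(s_1,1)-w(s_1,2)+\frac{g_\star-g_F}{\delta}\Big).\tag{16}$$

**Lemma 2.** *Suppose that $w(s_1,2)$ is finite, $w(s_1,1)\le w(s_1,2)+B$, and $w(\star,1)\le g_F-\Delta$ with $\Delta>0$. Then*
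$$\mu^{\pi_w}(\star,1)\le\max\big\{2\delta/\Delta,\ e^{B-\Delta/(2\delta)}\big\}.$$
*For fixed $B$ and $\Delta$, this bound tends to $0$ as $\gamma\to1$.*

*Proof.* Let $\rho=\mu^{\pi_w}(\star,1)$ and suppose $\rho>2\delta/\Delta$. By (2) and (7),
$$g_\star=w(\star,1)-\log\pi_w(1|\star)\le g_F-\Delta/2.$$
Now use $\rho\le\pi_w(1|s_1)$ and (16). $\square$

**Proof of Theorem 4.** The design $u=Br$, $c=0$ is explanation-based. Since $0\le(1-\gamma)H\le\log A$, its response $\pi$ satisfies $BR(\pi)+\log A\ge BR^*$. This standard argument gives the upper bound.

For the lower bound, fix $0<\xi<\min\{1,(\log A)/B\}$. Let the field be $\{x_0,x_1\}$ with $\phi(x_1)=1-\xi$. At $x_i$, every action pays $i$ and draws the next state from $\phi$.

We first identify pairs that cannot be costly. No field pair is misleading, because the actions there are identical. By (2) and (8), $\pi_{\rm ag}(1|\star)\le e^\beta/A<1$, so $Q_r^{\pi_{\rm ag}}(s_1,1)$ stays bounded as $\gamma\to1$. Every other action at $s_1$ has Q-value $\gamma(1-\xi)/(1-\gamma)$. Hence $(s_1,2)$ is not misleading for $\gamma$ close to $1$.

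Next, every explanation-based reward has the form
$$u(s,a)=\theta r(s,a)+\Phi(s)-\gamma P\Phi(s,a)$$
for a scalar $\theta$ and a function $\Phi$. In case (a), $r$ takes only two values, so $u$ is affine in $r$, and constants can be absorbed into $\Phi$. In case (b), equation (2) gives $\hat r-\beta r=\Psi-\gamma P\Psi$ with $\Psi=V_{\hat r}-V_{\beta r}$, and $f$ is affine. The actions at $s_0$ have the same transitions, so $\theta=u(s_0,1)-u(s_0,2)\le B$.

By (5), replacing $u$ by $\theta r$ does not change the responses. Apply Lemma 1 to $\theta r$. The resulting $w$ satisfies
$$w(s_1,1)\le0=w(s_1,2),\qquad w(\star,1)\le\theta,\qquad g_F=\theta(1-\xi)+\log A.$$
Lemma 2 therefore applies with $\Delta=\log A-B\xi>0$. Uniformly over designs,
$$R(\pi_w)\le(1-\gamma)+\mu^{\pi_w}(\star,1)+(1-\xi)=1-\xi+o(1)\quad\text{as }\gamma\to1.$$
Since $R^*\to1$, the worst-case loss is at least $\xi$. Let $\xi$ increase to $\min\{1,(\log A)/B\}$. $\square$

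**Proof of Theorem 5.** Let the field be one absorbing state $x$, where action $1$ pays $\varepsilon$ and the others pay $0$. Put $q=(A-1)e^{-B}$. For $u\in[0,B]^{\mathcal S\times\mathcal A}$, define
$$m(u)=1-\pi_u(1|x)=\frac{\sum_{a\ne1}e^{u(x,a)}}{\sum_ae^{u(x,a)}}\ge\frac q{1+q}.$$
Fix $m_0$ with $q/(1+q)<m_0<\min\{q,1\}$. Let $U$ be the compact set of rewards in the box with $m(u)\le m_0$. On $U$,
$$g_F=\log\sum_ae^{u(x,a)}\ge\log\frac{A-1}{m_0}=B+\log\frac q{m_0}.$$
Lemma 2 applies with $\Delta=\log(q/m_0)$. Hence, uniformly on $U$ as $\gamma\to1$,
$$R(\pi_u)\le\varepsilon\,(1-m(u))+o(1).\tag{17}$$

Let $u_0$ equal $B$ at $(x,1)$ and $0$ elsewhere. Then $m(u_0)=q/(1+q)$, so $u_0\in U$. For this reward, $g_\star=\log A<\log(e^B+A-1)=g_F$. By (16), the agent enters the field with probability tending to $1$, and
$$R(\pi_{u_0})\to\frac{\varepsilon}{1+q}>\varepsilon(1-m_0).$$

The function $u\mapsto R(\pi_u)$ is continuous, so it has a maximizer over $U$. For $\gamma$ close to $1$, the last display and (17) show that this maximizer has $m(u)<m_0$. It is therefore a local maximizer over the whole box. By (17), its value is at most $\varepsilon/(1+q)+o(1)$. Taking $\gamma$ close enough to $1$ makes this at most $\varepsilon$ and ensures $R^*\ge1-\varepsilon$. $\square$
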